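# On treating a smooth algebraic self-concordant barrier as a special case of the semidefinite barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "arrow" matrix turns a second order cone program (SOCP) into a semidefinite program (SDP), but it changes the barrier function. We ask when a multiple of a given barrier can be recovered exactly by minimizing $-\log\det$ of an affine matrix function over auxiliary variables. Its central paths are then projections of SDP central paths. For the second order cone of dimension $k+1\ge 3$, matrices of order $2\lceil\sqrt{k-1}\rceil$ suffice. Our main result concerns barriers $-\log f$ of a compact convex body, where $f$ is analytic and semialgebraic near the body and has nonzero gradient on its boundary. Such a barrier can be recovered if and only if a positive multiple of it is self-concordant. In particular, every strictly hyperbolic polynomial has a power which is a maximal determinant on its hyperbolicity cone. The same criterion holds for smooth algebraic perturbations of the standard barrier of a bounded spectrahedron, including the volumetric and universal barriers of simple polytopes. These general results give no bound on the order of the matrices.

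## 1. Introduction

Sim and Zhao [22] described how the optimal solutions of a SOCP correspond to those of the SDP built from its arrow matrices; see also [19]. An interior point method, however, depends on a barrier as well as on a feasible set, and the arrow matrix does not preserve the barrier. For $x=(x_0,\bar x)\in\mathbb R^{k+1}$ and $q(x)=x_0^2-\|\bar x\|^2$,

$$\det Arw(x)=\det\begin{pmatrix}x_0&\bar x^T\\ \bar x&x_0I\end{pmatrix}=x_0^{k-1}q(x).$$

The factor $x_0^{k-1}$ is costly to remove. If a linear symmetric pencil has $A(1,0)=I$ and its determinant is a power of $q$, then $A(0,\bar x)^2=\|\bar x\|^2I$. This forces order at least $2^{\lfloor k/2\rfloor}$ [17].

More generally, let $\Omega\subseteq\mathbb R^n$ be nonempty, open and convex. By a *barrier* we mean a smooth function $F$ on $\Omega$ which tends to $+\infty$ at every boundary point. Consider

$$(\mathcal P)\qquad \min\ c^Tx\quad\text{subject to}\quad Bx=b,\quad x\in\overline\Omega .$$

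Its central path consists of the minimizers of $c^Tx+\mu F(x)$ subject to $Bx=b$, for $\mu>0$. We compare it with

$$(\mathcal P')\qquad \min\ c^Tx\quad\text{subject to}\quad Bx=b,\quad A(x,y)\succeq0,$$

where $A$ is an affine symmetric pencil of order $N$ and $y$ is a vector of auxiliary variables. We call $A$ a *lift of $F$, of order $N$ and weight $\kappa$*, if $\kappa$ is a positive integer and

$$\kappa F(x)=\min_y\{-\log\det A(x,y):A(x,y)\succ0\}\qquad\text{for all }x\in\Omega. \tag{1}$$

A lift does not depend on the data $(B,b,c)$.

Much is known about representing the set $\overline\Omega$. Helton and Nie [8] treated smooth semialgebraic bodies of positive curvature. Smooth hyperbolicity cones are projected spectrahedra [16], and even have second order cone representations [20]. Kummer and Netzer [12] recently proved that the cone of a strictly hyperbolic polynomial is a spectrahedron. These results do not preserve the barrier. The Helton–Vinnikov theorem [9] does, but only in three variables. In more variables, Brändén [2] found a hyperbolic polynomial no power of which is a definite determinant.

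Which barriers have a lift? There are two immediate necessary conditions. The function $e^{-F}$ must be semialgebraic. Also, $\kappa F$ must be self-concordant, because partial minimization preserves self-concordance [14, Section 5.1]. We show that these conditions are sufficient when $e^{-F}$ is an analytic defining function of a compact convex body (Theorem 2). They are also sufficient when $F$ differs from the standard barrier of a bounded spectrahedron by a function analytic near its closure (Theorem 3).

## 2. Equivalence between $(\mathcal P)$ and $(\mathcal P')$

We write $S^N_{++}$ for the positive definite matrices of order $N$, $X\bullet Y$ for $\operatorname{tr}(XY)$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. We often work with two points $x,\tilde x$. A tilde on a function means evaluation at the second point, so that $h=h(x)$ and $\tilde h=h(\tilde x)$. Put

$$\tau_F(x,\tilde x):=-\nabla F(\tilde x)^T(x-\tilde x).$$

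The following lemma is the analogue for barriers of the factorization theorem for sets in [5].

**Lemma 1.** *A barrier $F$ has a lift of order $N$ and weight $\kappa$ if and only if there is a map $X:\Omega\to S^N_{++}$ with*

$$X\bullet\tilde X^{-1}=N+\kappa\,\tau_F\qquad\text{on }\Omega\times\Omega. \tag{2}$$

*Proof.* Given a lift, we may assume that the coefficient matrices of $y$ are linearly independent. The minimizer $y(x)$ in (1) is then unique and smooth. Put $X(x)=A(x,y(x))$. Optimality gives $\partial_{y_j}A\bullet\tilde X^{-1}=0$, and differentiating (1) gives $\partial_{x_i}A\bullet\tilde X^{-1}=-\kappa\,\partial_iF(\tilde x)$. Hence

$$A(x,y)\bullet\tilde X^{-1}=N+\kappa\,\tau_F(x,\tilde x)\qquad\text{for all }x,y, \tag{3}$$

which includes (2).

Conversely, write the affine hull of the graph of $X$ as $\{(x,A(x,y))\}$, with $A$ affine. For fixed $\tilde x$, equation (2) is affine in $(x,X(x))$, so it extends to (3). Take $\tilde x=x$. The arithmetic-geometric mean inequality gives $\det A(x,y)\le\det X(x)$ whenever $A(x,y)\succ0$. The minimum in (1) is therefore $G(x):=-\log\det X(x)$.

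Convexity of $-\log\det$ and (2) give

$$\kappa\nabla F(\tilde x)^T(x-\tilde x)\le G(x)-G(\tilde x)\le\kappa\nabla F(x)^T(x-\tilde x).$$

Thus $G-\kappa F$ is constant. Scaling $A$ removes the constant. □

A lift makes $(\mathcal P)$ and $(\mathcal P')$ equivalent in the following sense.

(i) The sets $\{A\succ0\}$ and $\{A\succeq0\}$ project onto $\Omega$ and $\overline\Omega$. Indeed, the right side of (1) is locally bounded above on the first projection, so this convex set contains no boundary point of $\Omega$. The second projection is closed because, by (3), a positive semidefinite $A(x,y)$ stays bounded when $x$ does.

(ii) The point $x$ is central for $(\mathcal P)$ with parameter $\kappa\mu$ if and only if $(x,y(x))$ is central for $(\mathcal P')$ with parameter $\mu$. The multipliers of $Bx=b$ agree, and the dual matrix is $\mu X(x)^{-1}$.

(iii) At any strictly feasible point $(x,y(x))$, the Newton system of the barrier problem for $(\mathcal P')$ reduces, on eliminating $y$, to that for $(\mathcal P)$ at $x$.

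Some lifts can be written down explicitly. The *pivots* of a positive definite matrix are the ratios of its successive leading principal minors.

**Theorem 1.** *(a) Let $k\ge2$ and let $p\ge\sqrt{k-1}$ be an integer. The barrier $-\log q$ of the second order cone in $\mathbb R^{k+1}$ has a lift of order $2p$ and weight $p$.*

*(b) Let $C(x)$ be an affine pencil of order $m$, with pivots $t_1,\dots,t_m$ on $\Omega=\{C\succ0\}\ne\emptyset$. For integers $w_j\ge m$, the barrier $-\sum w_j\log t_j$ has a lift of order $\sum w_j$ and weight one. Hence $-\sum\beta_j\log t_j$ has a lift for all positive rationals $\beta_j$.*

*Proof.* (a) Arrange $x_2,\dots,x_k$ in a $p\times p$ matrix $Z$, filling unused places with zeros, and take

$$\begin{pmatrix}(x_0+x_1)I&Z\\ Z^T&Y\end{pmatrix},\qquad \operatorname{tr}Y=x_0-x_1,$$

where the symmetric matrix $Y$ is otherwise free. The Schur complement has trace $q(x)/(x_0+x_1)$. Its determinant is largest when it is a multiple of $I$. The maximal determinant of the pencil is therefore $(q(x)/p)^p$.

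(b) Write the leading $j\times j$ block of $C$ as $\begin{pmatrix}P&v\\ v^T&a\end{pmatrix}$. Consider

$$\begin{pmatrix}P&ve_1^T\\ e_1v^T&Y\end{pmatrix},\qquad \operatorname{tr}Y=a,$$

with $Y$ of order $m_j=w_j-(m-j)\ge1$. As in (a), the maximal determinant is $t_1\cdots t_{j-1}(t_j/m_j)^{m_j}$. Take the direct sum over $j$ and rescale. □

Thus a SOCP with $s$ cones, each of dimension at most $k+1$, has the central path of an SDP of order $2s\lceil\sqrt{k-1}\rceil$. Arranging the coordinates in a matrix is a known way of representing the ball. Li and Shu [13] use it, and they show that every semidefinite representation of the $k$-dimensional ball has order at least $\lceil2\sqrt{k-1}\rceil$. The order $2\lceil\sqrt{k-1}\rceil$ is therefore within one of the least possible.

**Corollary 1.** *The Güler–Tunçel barrier of every homogeneous cone has a lift. So does $-\log e_k$ on its hyperbolicity cone, for every elementary symmetric polynomial $e_k(x_1,\dots,x_n)$, $1\le k\le n$.*

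*Proof.* A homogeneous cone of rank $s$ is defined by a linear pencil, of some order $m$, whose pivots are $s$ functions $d_1,\dots,d_s$, with repetitions [4, 10]. The barrier of [7] is $-\sum\log d_i$. In Theorem 1(b), choose weights which sum to $m^2$ over the copies of each $d_i$. This gives a lift of order $sm^2$.

For $e_k$ we use Brändén's construction [3]. For a set $S$ of indices, put $q_i(S)=e_i(S)/e_{i-1}(S)$. For $i\ge2$,

$$i\,q_i(S)=\sum_{j\in S}\Big(x_j-\frac{x_j^2}{x_j+q_{i-1}(S\setminus j)}\Big),\qquad x_j+q_{i-1}(S\setminus j)=\frac{e_{i-1}(S)}{e_{i-2}(S\setminus j)}.$$

Read as successive Schur complements, this recursion gives a linear pencil with last pivot $e_k/e_{k-1}$. Up to positive constants, the other pivots are

$$e_{k-i}(S_{i-1})/e_{k-i-1}(S_i),\qquad 1\le i<k,$$

where $S_0=\{1,\dots,n\}$ and each $S_i$ omits one element of $S_{i-1}$. These are positive on the open hyperbolicity cone, being ratios of nonzero derivatives of $e_k$ in directions of the closed cone. Along each chain their product with the last pivot is $e_k$. Average the logarithms over all chains and apply Theorem 1(b). □

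## 3. Barriers of smooth convex bodies

In general there is no explicit pencil to start from, and we must solve (2) directly.

**Definition 1.** For a set $W$, let $\mathcal T(W)$ consist of the functions $\kappa^{-1}X\bullet\tilde X^{-1}$ on $W\times W$, where $\kappa$ and $N$ are positive integers and $X:W\to S_{++}^N$.

Direct sums show that $\mathcal T$ is closed under positive rational combinations. It is closed under substitution of variables, and it contains $h/\tilde h$ for each positive function $h$. By Lemma 1, $F$ has a lift with $N=\kappa\nu$ exactly when $\nu+\tau_F\in\mathcal T(\Omega)$.

For a differentiable function $h$ put

$$D_h:=\tilde h+\nabla h(\tilde x)^T(x-\tilde x)-h .$$

If $h>0$ and $r=\sqrt h$, then for every $\eta$,

$$1+\tau_{-\log h}=\frac h{\tilde h}+\frac{D_h}{\tilde h}, \tag{4}$$

$$1+2\eta+\tau_{-\log h}=\eta+(1-\eta)\frac h{\tilde h}+2\eta\frac r{\tilde r}+\frac{D_h+\eta(r-\tilde r)^2}{\tilde h}. \tag{5}$$

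Representations of sets are obtained in [8, 20] by expressing such first order remainders through sums of squares. We borrow this idea, but it is not enough here. In (2) the two factors must be inverse to each other when $x=\tilde x$. Producing one square under this restriction creates unwanted terms, and removing them calls for further squares. The next lemma closes this loop. On a sphere, the unwanted terms can be given only about half of the available degree.

Call $M\subset\mathbb R^s$ *isolated* if it is a compact, relatively open subset of a real algebraic set. Write $\Delta=z-\tilde z$. Call a function $E$ on $M\times M$ *definite* if $E=\Delta^TH\Delta$ for a symmetric polynomial matrix $H(z,\tilde z)$ which is positive definite on $M\times M$.

**Lemma 2.** *Let $M$ be isolated, $E$ definite, $h$ a polynomial and $\beta>0$ rational. Then*

$$\beta+\beta\,\frac h{\tilde h}+\frac E{\tilde h}\ \in\ \mathcal T(\{z\in M:h(z)>0\}).$$

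*Proof.* *Step 1: passing to a sphere.* Replace $z$ by $\hat z=(1,z,t)$, where $t=(R^2-1-\|z\|^2)^{1/2}$ and $R$ is so large that $t>0$ on $M$. The image of $M$ is isolated. The function $E$ remains definite, with matrix

$$\operatorname{diag}(1,H,0)+(\hat z+\tilde{\hat z})(\hat z+\tilde{\hat z})^T,$$

because $\hat z+\tilde{\hat z}$ is orthogonal to $\hat z-\tilde{\hat z}$ and $t+\tilde t>0$.

After scaling, we may thus assume that $M$ is open and closed in an algebraic subset $Z$ of the unit sphere, and that one coordinate is a nonzero constant. By the Weierstrass theorem there is a polynomial $g$ which is positive on $M$ and negative on $Z\setminus M$.

*Step 2: a sum of squares with room to spare.* We use the matrix form of Putinar's theorem [21, 11]. If a set is defined by polynomial inequalities $g_i\ge0$ generating an Archimedean quadratic module, then every polynomial matrix positive definite on it equals $S_0+\sum g_iS_i$, with sums of squares matrices $S_i$.

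Apply this to $M\times M$, defined by $g\ge0$, $\tilde g\ge0$ and the equations of $Z\times Z$, including the two sphere equations. For small $c>0$ we obtain

$$g^2\tilde g^2H-cI=S_0+gS_1+\tilde gS_2\qquad\text{on }M\times M.$$

Let $\mathcal V_d$ be the space of polynomials which have degree at most $d$ in each of $z,\tilde z$ and vanish for $z=\tilde z$. Let $\mathcal C_d$ be the cone of functions $\sigma_0+g\sigma_1+\tilde g\sigma_2$ on $M\times M$, where each $\sigma_i$ is a sum of squares from $\mathcal V_d$. For all large $d$,

$$g^2\tilde g^2E-c\|\Delta\|^2\in\mathcal C_d. \tag{6}$$

Let $\omega$ be a monomial of degree at most $2d-2$ in each of $z,\tilde z$. Factor it as $\omega_1\omega_2$, with both factors of degree at most $d-1$ in each. Expanding $\|z\|^{2a}\|\tilde z\|^{2b}=1$ shows that $1-\omega_1^2$ is a sum of squares of monomials of the same bidegree as $\omega_1$, and likewise for $\omega_2$. Therefore

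$$2\|\Delta\|^2\pm2\omega\Delta_i\Delta_j=(\omega_1\Delta_i\pm\omega_2\Delta_j)^2+(\|\Delta\|^2-\omega_1^2\Delta_i^2)+(\|\Delta\|^2-\omega_2^2\Delta_j^2)\in\mathcal C_d. \tag{7}$$

*Step 3: subtracting the unwanted terms in advance.* Put $u=z^{\otimes d}/g$, let $l$ be the number of its entries, and put $m=2\dim\mathcal V_d$. Define

$$L_1=\big(2+\tilde g+\tilde h(2+g)\big)\|u-\tilde u\|^2,\qquad L_2=(m\tilde h+h)\frac{(g-\tilde g)^2}{g\tilde g}.$$

With $\rho=z^T\tilde z$ we have $\|\Delta\|^2=2(1-\rho)$, and hence

$$g^2\tilde g^2\|u-\tilde u\|^2=(g-\tilde g)^2+g\tilde g\,\|\Delta\|^2(1+\rho+\dots+\rho^{d-1}).$$

So $g^2\tilde g^2L_1$ and $g^2\tilde g^2L_2$ are linear combinations of terms $\omega\Delta_i\Delta_j$. Here $\omega$ has degree at most $d+d_0$ in each of $z,\tilde z$, with $d_0$ independent of $d$. Fix $d\ge d_0+2$ for which (6) holds. By (7), there are $\epsilon>0$ and $\kappa_0$ such that

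$$g^2\tilde g^2\big(E-\epsilon L_1-\kappa^{-1}L_2\big)\in\mathcal C_d\qquad\text{for }\kappa_0\le\kappa\le\infty.$$

Choose representations at $\kappa_0$ and at $\infty$, with at most $m/2$ squares in each $\sigma_i$, and use their convex combinations in between. Then each $\sigma_i$ has $m$ squares, whose coefficients are bounded independently of $\kappa$.

An element of $\mathcal V_d$, divided by $g\tilde g$, has the form $a(z)^T\tilde u$ with $a$ linear in $u$. Since it vanishes on the diagonal, it equals $(a-\tilde a)^T\tilde u$. Consequently

$$E-\epsilon L_1-\kappa^{-1}L_2=\sum_{(v,w)}v\tilde w\,\|(V_{v,w}-\tilde V_{v,w})\tilde u\|^2, \tag{8}$$

where $(v,w)$ runs through $(1,1),(g,1),(1,g)$. Each $V_{v,w}$ is an $m\times l$ matrix, linear in $u$, with bounded coefficients.

*Step 4: the matrices.* Fix $(v,w)$ and write $V=V_{v,w}$. Then $\|V-\tilde V\|^2=(u-\tilde u)^TQ(u-\tilde u)$ for a constant symmetric matrix $Q$, bounded independently of $\kappa$. For large $\kappa$, let $V_1$ be the $m\times l$ matrix with first row $u^T(\kappa\epsilon^2I-Q)^{1/2}$ and all other rows zero. Put

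$$W=(V\ \ V_1),\qquad \bar u=\begin{pmatrix}u\\0\end{pmatrix},\qquad \Theta=\begin{pmatrix}I_m&W&0\\0&I_{2l}&\bar u\\0&0&1\end{pmatrix}.$$

Then $\|W-\tilde W\|^2=\kappa\epsilon^2\|u-\tilde u\|^2$ and

$$\Theta\tilde\Theta^{-1}=\begin{pmatrix}I&W-\tilde W&-(V-\tilde V)\tilde u\\0&I&\bar u-\tilde{\bar u}\\0&0&1\end{pmatrix}.$$

Where $h>0$, define the positive definite matrix

$$X_{v,w}=\Theta^T\operatorname{diag}\Big(vI_m,\ \epsilon I_{2l},\ \frac h{\kappa w}\Big)\Theta\ \oplus\ v^{-1}I_m\ \oplus\ (hw).$$

For a positive diagonal matrix function $\Lambda$,

$$(\Theta^T\Lambda\Theta)\bullet(\tilde\Theta^T\tilde\Lambda\tilde\Theta)^{-1}=\sum_{i,j}\frac{\Lambda_{ii}}{\tilde\Lambda_{jj}}(\Theta\tilde\Theta^{-1})_{ij}^2 .$$

It follows that

$$\begin{aligned}X_{v,w}\bullet\tilde X_{v,w}^{-1}={}&2m+2l+2\frac h{\tilde h}+m\frac{(v-\tilde v)^2}{v\tilde v}+\frac h{\tilde h}\,\frac{(w-\tilde w)^2}{w\tilde w}\\&+\kappa\epsilon\Big(v+\frac{\tilde w}{\tilde h}\Big)\|u-\tilde u\|^2+\frac{\kappa v\tilde w}{\tilde h}\|(V-\tilde V)\tilde u\|^2 .\end{aligned}$$

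Let $X$ be the direct sum of the three matrices $X_{v,w}$. By (8) and the definitions of $L_1$ and $L_2$,

$$X\bullet\tilde X^{-1}=6(m+l)+6\frac h{\tilde h}+\kappa\frac E{\tilde h}.$$

Neither $m$ nor $l$ depends on $\kappa$. Choose a large integer $\kappa$ for which $\kappa\beta$ is an integer at least $6(m+l)$. Appending suitably many diagonal entries $1$ and $h$ proves the lemma. □

A *Nash function* is a real analytic semialgebraic function. The next lemma puts Nash data in the polynomial form that Lemma 2 requires.

**Lemma 3.** *Let $K\subset\mathbb R^n$ be a compact convex set with nonempty interior. Let $E=\sum_j\tilde w_jD_{h_j}$ be a finite sum, with $w_j,h_j$ Nash near $K$. Suppose that $E\ge c\|x-\tilde x\|^2$ on $K\times K$, with $c>0$. Then on some arbitrarily small neighborhood $U$ of $K$ there is a Nash map $z(x)=(x,y(x))$ with the following properties.*

*(a) The $h_j$ are among its coordinates, and $z(U)$ is open in a real algebraic set.*

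*(b) $E=\Delta^TH\Delta$, with $H$ polynomial and positive definite on $z(K)\times z(K)$.*

*Proof.* We use the Artin–Mazur theorem [1, Theorem 8.4.4]. Given finitely many Nash functions on a connected open semialgebraic set $U$, it provides a Nash diffeomorphism of $U$ onto an open subset of a nonsingular real algebraic set, on which these functions are polynomials.

Apply it to $x$, the $w_j$ and the $h_j$, and append them as coordinates. We obtain $z=(x,y)$ and polynomial equations $P(z)=0$ for the algebraic set. At each point of $z(U)$, the kernel of the Jacobian of $P$ is the tangent space. In particular, $P_y$ has full column rank. Put $J=\det(P_y^TP_y)$, and append the coordinate $y_0=1/J$ with the equation $y_0J=1$. The same properties persist.

In the ring of functions on $U\times U$ which are polynomial in $z,\tilde z$, let $\mathcal I$ be the ideal generated by the entries of $\Delta$. Taylor's formula gives

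$$P_x(\tilde z)(x-\tilde x)+P_y(\tilde z)(y-\tilde y)\in\mathcal I^2 .$$

Because $y_0$ is a coordinate, $P_y$ now has a polynomial left inverse. So every coordinate $a$ satisfies $a-\tilde a\equiv b(\tilde z)^T(x-\tilde x)$ modulo $\mathcal I^2$, for a polynomial vector $b$. Differentiating at $x=\tilde x$ gives $b=\nabla a$. Hence $D_a\in\mathcal I^2$, and $E=\Delta^TH_0\Delta$ for a symmetric polynomial matrix $H_0$.

Choose polynomial vectors $n_i$ with $P_i(z)-P_i(\tilde z)=n_i^T\Delta$ identically, and put

$$G=\|\Delta\|^2I-\Delta\Delta^T+\sum_in_in_i^T\succeq0.$$

On $z(K)\times z(K)$ we have $\Delta^TG\Delta=0$. The kernel of $G$ is $\mathbb R\Delta$ if $\Delta\ne0$, and the tangent space if $\Delta=0$. In both cases $H_0$ is positive definite on this kernel, by the hypothesis on $E$. (For diagonal points on the boundary, use continuity from the interior.) By compactness, $H=H_0+CG$ is positive definite for large $C$. □

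Let $K$ be a compact convex set with nonempty interior. A *defining function* of $K$ is a smooth function $f$ on a neighborhood $U$ of $K$ such that $K=\{x\in U:f(x)\ge0\}$ and $\nabla f\ne0$ wherever $f=0$.

**Theorem 2.** *Let $f$ be a Nash defining function of $K$, and let $F=-\log f$ on $\operatorname{int}K$. The following are equivalent.*

*(a) $F$ has a lift.*

*(b) A positive multiple of $F$ is self-concordant.*

*(c) $\nabla^2F\succ0$ on $\operatorname{int}K$, and $\xi^T\nabla^2f(x)\xi<0$ for all $x\in\partial K$ and all nonzero $\xi\perp\nabla f(x)$.*

*Suppose that these hold, that $\nu>1$ is rational, and that $f^{1/\nu}$ has negative definite Hessian on $\operatorname{int}K$. Then the lift can be chosen with $N=\kappa\nu$.*

*Proof.* "(a) ⇒ (b)" was noted in the introduction.

"(b) ⇒ (c)" Let $\lambda F$ be self-concordant. Its open Dikin ellipsoids lie in the domain [15, Theorem 2.1.1]:

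$$\lambda\,\xi^T\nabla^2F(x)\xi<1\quad\Longrightarrow\quad x\pm\xi\in\operatorname{int}K. \tag{9}$$

Since $K$ is bounded, $\nabla^2F\succ0$.

For $x\in\partial K$ and $0\ne\xi\perp\nabla f(x)$, convexity of $K$ gives $\xi^T\nabla^2f(x)\xi\le0$. Suppose that equality holds. At $x_t=x+t\nabla f(x)$, as $t\downarrow0$, the value of $f$ has exact order $t$, while $\nabla f^T\xi$ and $\xi^T\nabla^2f\,\xi$ are $O(t)$. So $\xi^T\nabla^2F(x_t)\xi$ is bounded.

By (9), $K$ contains a segment centered at $x$ in direction $\xi$. This segment lies in $\partial K$. By analyticity, $f$ then vanishes along its line up to and beyond the point where the line leaves $K$. This is impossible for a defining function.

"(c) ⇒ (a)" Put $a^*=1$, or $a^*=1-1/\nu$ if $\nu$ is prescribed. For $0<a<a^*$ and $\delta>0$, consider

$$Q_{a,\delta}=-\nabla^2f+\frac a{f+\delta}\nabla f\nabla f^T.$$

For each $x\in K$ and unit vector $\xi$, some such $a,\delta$ make $\xi^TQ_{a,\delta}(x)\xi$ positive. At interior points this follows from the hypothesis on the Hessian of $F$ or of $f^{1/\nu}$. At boundary points it follows from (c) if $\xi\perp\nabla f$, and by taking $\delta$ small otherwise. By monotonicity and compactness, one pair $(a,\delta)$, with $a$ rational, gives $Q_{a,\delta}\succ0$ on all of $K$. Put

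$$\nu_1=\frac1{1-a},\qquad h=\frac f{(f+\delta)^a},\qquad h_0=(f+\delta)^{1-a}.$$

Then $f=h\,h_0^{\nu_1-1}$. Each of $h,h_0$ has the form $\phi(f)$, where $\phi'>0$ and $-\phi''(s)/\phi'(s)\ge a/(s+\delta)$ for $s\ge0$. Hence both have negative definite Hessians on $K$. Moreover, $h$ is a Nash defining function and $h_0$ is positive on $K$.

A prescribed $\nu$ exceeds $\nu_1$. Otherwise choose any rational $\nu>\nu_1$. Take a rational $\eta\in(0,\frac12)$ with $2\eta<\nu-\nu_1$. Lemma 3 applies to

$$E_0=D_h+(\nu_1-1)\frac{\tilde h}{\tilde h_0}D_{h_0}$$

and gives a map $z$. Since $h<0$ just outside $K$, the set

$$M=\{(z(x),r):x\in K,\ r^2=h(x)\}$$

is isolated. The function $E=E_0+\eta(r-\tilde r)^2$ is definite on $M\times M$. With $r=\sqrt h$, identities (4) and (5) give

$$\nu+\tau_F=\Big(\eta+\eta\frac h{\tilde h}+\frac E{\tilde h}\Big)+(1-2\eta)\frac h{\tilde h}+2\eta\frac r{\tilde r}+(\nu_1-1)\frac{h_0}{\tilde h_0}+(\nu-\nu_1-2\eta).$$

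The first term lies in $\mathcal T(\operatorname{int}K)$ by Lemma 2, and the others do by Definition 1. Lemma 1 now gives a lift with $N=\kappa\nu$. □

Sums of barriers with lifts have lifts. Theorem 2 therefore covers the classical barrier $-\sum\log f_j$ of a strictly feasible convex program, provided each $f_j$ is a polynomial with negative definite Hessian and each set $\{f_j\ge0\}$ is compact.

Recall that a form $f$ is *hyperbolic* with respect to $e$ if $f(e)>0$ and $t\mapsto f(x-te)$ has only real roots for every $x$. Its open hyperbolicity cone is the component of $\{f>0\}$ containing $e$. It is *strictly hyperbolic* if these roots are distinct whenever $x\notin\mathbb Re$.

**Corollary 2.** *Let $f$ be a hyperbolic form of degree $d\ge2$ in $n\ge2$ variables. Suppose that its closed hyperbolicity cone is pointed and that $\nabla f\ne0$ at every nonzero boundary point, as is the case when $f$ is strictly hyperbolic. Then there are an integer $\kappa\ge1$ and a linear symmetric pencil $A$ of order $\kappa d$ such that*

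$$f(x)^\kappa=\max_y\{\det A(x,y):A(x,y)\succ0\}$$

*throughout the open hyperbolicity cone.*

*Proof.* Let $K$ be a compact base of the closed cone, lying in a hyperplane $\ell=1$. By Euler's identity, the restriction of $f$ to this hyperplane has nonzero gradient on $\partial K$, so it is a defining function of $K$.

The barrier $F=-\log f$ is self-concordant, with positive definite Hessian on the cone [6]. Homogeneity gives $\nabla F=-\nabla^2F\,x$ and $x^T\nabla^2F\,x=d$. By the Cauchy–Schwarz inequality,

$$(\nabla F^T\xi)^2<d\,\xi^T\nabla^2F\,\xi$$

unless $\xi$ is parallel to $x$. So $f^{1/d}$ has negative definite Hessian on the relative interior of $K$. Apply Theorem 2 with $\nu=d$, and multiply the constant term of the pencil by $\ell(x)$. Both sides of the asserted identity are then homogeneous of degree $\kappa d$, and they agree on the base. □

## 4. Other barriers of a spectrahedron

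The method also applies to sets with corners.

**Theorem 3.** *Let $\Omega=\{x:C(x)\succ0\}$ be nonempty and bounded, where $C$ is an affine pencil. Let $f$ be Nash and positive near $\overline\Omega$. Then*

$$F=-\log\det C-\log f$$

*has a lift if and only if a positive multiple of $F$ is self-concordant.*

*Proof.* Only sufficiency needs proof. Let $C$ have order $p$, and scale it so that $C\prec I$ on $\overline\Omega$. Put

$$G_\delta=-\log\det(C+\delta I)-\log\det\big((1+\delta)I-C\big).$$

Then $F=G_0+\varphi$, where $e^{-\varphi}$ is Nash and positive near $\overline\Omega$.

*Step 1: splitting $F$.* If $x\pm\xi\in\Omega$, then $\|\xi\|$ is bounded and $\xi^T\nabla^2G_0(x)\xi\le2p$. By (9), $\nabla^2F\succeq c(I+\nabla^2G_0)$ for some $c>0$. Hence $\nabla^2(\theta G_0+\varphi)\succeq cI$ on $\Omega$, for some rational $\theta\in(0,1)$.

Fix $x^0\in\Omega$, and for $x\in\overline\Omega$ put $x_t=(1-t)x+tx^0$. Given $t\in(0,1)$, all sufficiently small $\delta>0$ satisfy, uniformly in $x$,

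$$C(x_t)\succeq(1-t)(C(x)+\delta I),\qquad I-C(x_t)\succeq(1-t)\big((1+\delta)I-C(x)\big).$$

The Hessian of $-\log\det Y$ decreases as $Y$ increases. So $\Psi=\theta G_\delta+\varphi$ satisfies

$$\nabla^2\Psi(x)\succeq(1-t)^2\big(cI-\nabla^2\varphi(x_t)\big)+\nabla^2\varphi(x).$$

Fix $t$ so small that the right side is positive definite on $\overline\Omega$, and then fix $\delta$. For a large integer $\beta$, the positive Nash function $h_0=e^{-\Psi/\beta}$ has negative definite Hessian on $\overline\Omega$. We have

$$F=(1-\theta)G_0+\theta(G_0-G_\delta)-\beta\log h_0. \tag{10}$$

*Step 2: the first two terms.* If a finite sum $\sum_ia_i(s)b_i(\tilde s)$ lies in $\mathcal T((0,1))$, then $\sum_ia_i(C)\bullet b_i(\tilde C)$ lies in $\mathcal T(\Omega)$. To see this, let $X(s)$ represent the scalar function. For a spectral decomposition $C=\sum s_jv_jv_j^T$, put $Y=\sum X(s_j)\otimes v_jv_j^T$. Then

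$$Y\bullet\tilde Y^{-1}=\sum_{j,k}(v_j^T\tilde v_k)^2\,X(s_j)\bullet X(\tilde s_k)^{-1},$$

which proves the claim.

Let $h(s)=s(1-s)$. The function $h_1=h/(h+\delta+\delta^2)$ is a Nash defining function of $[0,1]$ with negative second derivative, and $G_0-G_\delta=-\operatorname{tr}\log h_1(C)$. By Theorem 2 and the claim, for some rational $\nu_0$,

$$\nu_0+\tau_{G_0-G_\delta}\in\mathcal T(\Omega). \tag{11}$$

On the circle $r^2=h(s)$, the function $(1-\tilde h)\big((s-\tilde s)^2+\frac12(r-\tilde r)^2\big)$ is definite. Lemma 2 and (5), with $\eta=\frac12$, therefore give

$$2+\tau_{-\log h}-(s-\tilde s)^2-\tfrac12(r-\tilde r)^2\in\mathcal T((0,1)).$$

With $R=(C-C^2)^{1/2}$, the claim yields

$$2p+\tau_{G_0}-\|C-\tilde C\|^2-\tfrac12\|R-\tilde R\|^2\in\mathcal T(\Omega). \tag{12}$$

*Step 3: the last term.* Since $\|C-\tilde C\|^2=D_{-\|C\|^2}$, Lemma 3 applies on $\overline\Omega$ to

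$$E_0=\beta D_{h_0}/\tilde h_0+(1-\theta)\|C-\tilde C\|^2$$

and gives a map $z$. The set

$$M=\{(z(x),R):x\in\overline\Omega,\ R=R^T,\ R^2=C(x)-C(x)^2\}$$

is isolated, because its equations force $C(x)\succeq0$. The function $E=E_0+\frac12(1-\theta)\|R-\tilde R\|^2$ is definite on $M\times M$. Lemma 2, applied with the constant polynomial $1$, gives $2+E\in\mathcal T(\Omega)$. Adding $\beta h_0/\tilde h_0$ and using (4),

$$2+\beta+\beta\tau_{-\log h_0}+(1-\theta)\big(\|C-\tilde C\|^2+\tfrac12\|R-\tilde R\|^2\big)\in\mathcal T(\Omega). \tag{13}$$

Add $\theta$ times (11), $1-\theta$ times (12), and (13). The squared norms cancel. By (10), what remains is a constant plus $\tau_F$, and Lemma 1 applies. □

**Corollary 3.** *The volumetric barrier and the universal barrier of a simple full-dimensional polytope, described by its facet inequalities, have lifts.*

*Proof.* Let the inequalities be $s_i(x)=b_i-a_i^Tx\ge0$. For an $n$-element index set $J$, put $d_J=|\det(a_i)_{i\in J}|$ and $\pi_J=\prod_{i\notin J}s_i$. Up to scaling and additive constants, the two barriers are

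$$-\sum_i\log s_i+\tfrac12\log\sum_Jd_J^2\pi_J^2,\qquad\qquad-\sum_i\log s_i+\log\sum_{J\text{ a vertex}}d_J\pi_J .$$

The first formula is the Cauchy–Binet formula, and the second comes from triangulating the polar polytope. The constraints active at any point are among those active at some vertex, so both sums over $J$ are positive on the closed polytope. Both barriers have self-concordant multiples [15, Sections 2.5 and 5.5]. Apply Theorem 3 with $C=\operatorname{diag}(s_i)$. □

We end with the limits of these results. The smoothness assumption in Corollary 2 cannot simply be dropped: the preprint [18] gives hyperbolicity cones with no semidefinite representation, and by property (i) their barriers have no lift. Theorems 2 and 3 do not bound the order of the lift, so they give no complexity estimate. Finally, the equivalence concerns central paths and primal Newton directions. We do not claim that primal-dual search directions away from the central path correspond.
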